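# The Cost of Impression Contracts in First and Second Price Auctions with Strategic Competitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder must win given expected numbers of heterogeneous items before given deadlines, at least cost. Earlier work on this problem takes the competing bids as data. We instead fix the competitors' values and let their bids respond. The competitors are risk neutral, with independent and bounded private values whose distributions are otherwise arbitrary, and there is no reserve price. For a price taking bidder, no first price equilibrium is more expensive than the second price auction. Moreover, the optimal second price win rates remain optimal up to an error linear in the largest market share $\delta$. Our main result drops price taking. If the competitors best respond to a bid distribution to which the bidder commits, then the worst optimal cost, over all markets with given second price supply curves, is *exactly* the value of a convex program with an entropy term. Every such market is within $O(\sqrt\delta)$ of this value. It follows that the optimal average price is at most the second price average for contracts $e$ times as large, and that $e$ is best possible.

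## 1 Introduction

Much of display advertising is sold one impression at a time in real-time auctions. Advertisers often leave the bidding to a Demand Side Platform (DSP), which agrees to deliver a number of impressions of specified types by a deadline. The DSP's fee is fixed in advance, so it wants to fill its contracts as cheaply as possible.

Kinnear, Mazumdar and Marbach [7] reduced this problem to a convex program for second price auctions and, under a concavity condition, for first price auctions. Their input is a *supply curve*, which gives the rate of winning as a function of the bid. In simulations using the same curve for both formats, they found that the two optimal solutions were almost interchangeable and that first price spending was about 60% higher.

That model leaves out two effects, as its authors note. Competitors bid differently when the format changes, and they also react to a DSP that buys a noticeable part of the supply. Both effects matter in deciding what a contract costs in a first price market. They are hard to include because first price equilibria with asymmetric bidders rarely have a closed form.

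In this paper we account for both effects without solving for an equilibrium. The answers are expressed through the second price supply curve, which is the distribution of the highest competing value.

**Related Work.** The contract problem is due to [11, 7]. Maskin and Riley [9] compare the two formats for two stochastically ordered bidders, and show that the weak one prefers first price and the strong one second price. Revenue equivalence is known for ex ante symmetric bidders with budgets [1], and asymptotically for many asymmetric bidders with smooth distributions [3]. These works do not treat quantity contracts.

A hypothetical outside bidder is a familiar device in welfare analysis [4, 6]. In the work of Jin and Lu [6], the bid-to-value map of a "pseudo bidder" is increasing and lies below those of the real bidders. Proposition 2.1 and Lemma A.2 are versions of these two facts, for which we give direct proofs but claim no novelty. Theorem 2.2(a) is a short step from them.

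Optimal commitment in first price auctions has been characterized when values are commonly known or when there is a single follower [12, 10]. To our knowledge it has not been treated for any number of asymmetric, privately informed followers who also compete with each other. Our policy splits the DSP into independent agents, an idea known in oligopoly theory as divisionalization [2].

**Contributions.** All results assume independent private values (Assumption 2.1) and count deliveries in expectation, as in [7]. Firstly, for a price taking DSP we show that the cost comparison of [7] is reversed in every equilibrium. We also prove an equilibrium counterpart of its empirical finding: the second price win rates are optimal in first price up to order $\delta$, although the two costs can differ by order $\sqrt\delta$. Secondly, and mainly, we determine the worst case cost for a DSP with market impact that can commit to a bid distribution, and we give a policy that approaches it. Finally, we find the sharp supply inflation that pays for market impact. It is $1+\theta/2+O(\theta^2)$ when the DSP targets a fraction $\theta$ of the traffic, and it never exceeds $e$.

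**Outline.** Section 2 introduces the model and treats the price taking DSP. Section 3 treats market impact, and Section 4 concludes. All proofs are in the appendix.

## 2 The Bidding Problem with Strategic Competitors

There are $N$ contracts and $M$ *segments*. A segment $j$ is an item type together with a time slot, and it contains $\lambda_j>0$ auctions in expectation. Contract $i$ needs $C_i$ items from a set $\mathcal A_i$ of segments. Deadlines are encoded by cutting time at each deadline and leaving later slots out of $\mathcal A_i$. We write $\mathcal B_j=\{i: j\in\mathcal A_i\}$. This is the model of [7] with supply curves that are constant within each slot. We drop the index $j$ when discussing one segment.

### 2.1 Supply Curves and Cost Functions

**Assumption 2.1 (Independent Values).** Each auction has $n\ge1$ risk neutral competitors with independent private values $v_1,\dots,v_n\in[0,\bar v]$. Their distributions may depend on the competitor and the segment, but not on the format. There is no reserve price.

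Let $V=\max_k v_k$, and let $F$ be its distribution function. Competitors bid their values in the second price auction, so $F$ is the second price supply curve. With $V_{-k}=\max_{l\ne k}v_l$ and $\max\emptyset=0$, the *largest market share* is

$$\delta=\max_k\ \mathbb P(v_k>V_{-k}).$$

For the whole problem we also maximize over segments. No result requires $\delta$ to be small.

In the first price auction, let $G(x)$ be the probability that the DSP abstains or bids at most $x$. For a price taking DSP the competitors ignore its presence, and we put $G\equiv1$. Let $L_k$ be the distribution function of competitor $k$'s bid $b_k\ge0$, and define

$$L=\prod_kL_k,\qquad L_{-k}=\prod_{l\ne k}L_l,\qquad W=GL,\qquad W_{-k}=GL_{-k}.$$

**Definition 2.1 (Equilibrium).** An equilibrium is a joint distribution of values, bids and a winner with the following properties. The pairs $(v_k,b_k)$ and the DSP's bid are independent. A highest bidder wins. With $p_k=\mathbb P(k\text{ wins}\mid v_k,b_k)$, almost surely

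$$(v_k-b_k)\,p_k\ \ge\ (v_k-x)\,W_{-k}(x)\qquad\text{for all }x\in[0,v_k].\tag{E}$$

**Remark 2.1 (Ties and Existence).** Every mixed Bayes–Nash equilibrium satisfies (E), whatever the tie-breaking rule, because a competitor can bid slightly above $x$. We treat the tie-breaking rule as part of the equilibrium. We use one existence result: a first price auction among bidders with independent bounded private values has a mixed Bayes–Nash equilibrium for some tie-breaking rule, which may depend on messages sent with the bids [8, 5].

For a distribution function $W$ put $W^{-1}(q)=\min\{x\ge0:W(x)\ge q\}$. We let a price taking DSP win ties, and it may skip auctions at random. Its costs per auction of winning with probability $q\in[0,1]$ are the *acquisition costs* of [7],

$$\Lambda^{2nd}(q)=\int_0^qF^{-1}(y)\,dy,\qquad\Lambda^{1st}(q)=q\,W^{-1}(q).$$

For $\mu\ge0$, their conjugates $S(\mu)=\sup_q[\mu q-\Lambda(q)]$ are

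$$S^{2nd}(\mu)=\int_0^\mu F(v)\,dv,\qquad S^{1st}(\mu)=\max_{0\le x\le\mu}(\mu-x)W(x).$$

We call these *surplus functions*.

### 2.2 Problem Definition

The DSP chooses win rates $q_j\in[0,1]$ and allocations $r_{ij}\ge0$ to solve

$$\text{minimize }\sum_j\lambda_j\Lambda_j(q_j)\quad\text{subject to}\quad\sum_{j\in\mathcal A_i}r_{ij}\ge C_i,\quad\sum_{i\in\mathcal B_j}r_{ij}\le\lambda_jq_j.\tag{P}$$

We write $P^{1st}(C)$ and $P^{2nd}(C)$ for the two values, which are $+\infty$ if (P) is infeasible.

**Assumption 2.2 (Adequate Supply).** A DSP that won every auction could strictly exceed all the requirements $C_i$ at once.

Both assumptions are in force throughout. When the costs are convex, Lagrangian duality gives, as in [7],

$$P(C)=\max_{\rho\ge0}\Big[\rho\cdot C-\sum_j\lambda_jS_j(\mu_j)\Big],\qquad\mu_j=\max_{i\in\mathcal B_j}\rho_i.\tag{D}$$

Following [7], we call the optimal multipliers *pseudo-bids*.

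### 2.3 Convex Acquisition Costs

The first price analysis of [7] assumes that $W$ is strictly 2-concave, meaning that $1/W$ is strictly convex. Apart from strictness, this always holds in equilibrium.

**Proposition 2.1 (Equilibrium Supply Curves).** *In every equilibrium with $G\equiv1$, the function $1/W$ is convex where $W>0$, and $\Lambda^{1st}$ is convex and continuous on $[0,1]$.*

### 2.4 Connections Between First and Second Price Auctions

**Theorem 2.2 (Price Taking).** *Fix any first price equilibrium with $G\equiv1$ in each segment. Let $(q_j)$ be optimal second price win rates, with pseudo-bids $(\mu_j)$.*

*(a) We have $\Lambda^{1st}\le\Lambda^{2nd}$, and hence $P^{1st}(C)\le P^{2nd}(C)$. For every $q\in(0,1]$, the first price bid $\Lambda^{2nd}(q)/q$ wins with probability at least $q$.*

*(b) The second price win rates satisfy*
$$\sum_j\lambda_j\Lambda_j^{1st}(q_j)\le P^{1st}(C)+\delta\sum_j\lambda_j\mu_j.$$

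*(c) We have $P^{1st}(C)\ge P^{2nd}(C)-2\sqrt\delta\,\sum_j\lambda_j\mu_j$.*

Part (a) gives a policy that needs no first price data. In each segment, the DSP bids the average price it would have paid in the second price auction and stops at its planned volume. This fills every contract at the second price cost. Part (b) concerns a DSP that keeps these volumes and lowers each bid until its volume is just met.

**Proposition 2.3 (Sharpness).** *The coefficient $\delta$ in (b) cannot be replaced by $c\delta$ for any $c<1$. The coefficient $2\sqrt\delta$ in (c) cannot be replaced by any $o(\sqrt\delta)$.*

**Remark 2.2 (Independence).** Independence cannot be dropped. If two competitors share a value that the DSP does not observe, it is an equilibrium for both to bid it. Then $W=F$, and the comparison of [7] applies.

## 3 Optimal Bidding with Market Impact

We now let the competitors best respond to the DSP. What they can observe matters, so we partition the segments into *pools*. Competitors know the pool of an auction. Only the DSP sees its segment $J$, which is independent of the competitors' values and bids. The segments of a pool therefore share one market, with one curve $F$.

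In a pool of volume $\lambda=\sum_j\lambda_j$ we have $\mathbb P(J=j)=\lambda_j/\lambda$. Traffic that no contract targets forms a segment with $\mathcal B_j=\emptyset$ and $\mu_j=0$. If segments are public, each pool is a single segment.

### 3.1 Problem Definition

In each pool the DSP commits to a bid distribution for every segment, with abstention allowed, and the competitors play an equilibrium against the resulting $G$. This produces win rates $q=(q_j)$ and an expected cost $c$ per auction. We call $(q,c)$ *attainable*. The DSP may subdivide a time slot, with an equilibrium in each part, so it can use any convex combination of attainable pairs.

Let $P^{imp}(C)$ be the infimum of $\sum_{\text{pools}}\lambda c$ over these combinations, subject to the constraints of (P). Within a pool, write $\mu$ for the random variable $\mu_J$. Winning every auction is attainable, so Slater's condition holds and

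$$P^{imp}(C)=\max_{\rho\ge0}\Big[\rho\cdot C-\sum_{\text{pools}}\lambda\,S^{imp}(\mu)\Big],\qquad S^{imp}(\mu)=\sup_{(q,c)}\big(\mathbb E[\mu\, q_J]-c\big).\tag{D$'$}$$

We call $\mathbb E[\mu\,q_J]-c$ the DSP's *surplus*.

**Remark 3.1 (Deterministic Bids).** A DSP that always bids $x$ acts as a reserve price. By Lemma A.1 it wins when $V<x$ and loses when $V>x$. For continuous $F$ it therefore pays $xF(x)$ for the win rate $F(x)$. Thus the comparison in [7], with one curve for both formats, describes a DSP whose bid is perfectly predictable.

### 3.2 An Entropic Convex Program

Let $\varphi(y)=y\ln(1/y)$, with $\varphi(0)=0$. Take any bounded random variable $Z\ge0$, jointly distributed with $J$, and let $K$ be its distribution function. Associate with it the pair

$$q_j=\mathbb E[F(Z)\mid J=j],\qquad c=\mathbb E[ZF(Z)]-\int_0^\infty F(v)\,\varphi(K(v))\,dv.\tag{1}$$

Let $P^\sharp(C)$ be the value of the problem of Section 3.1 with these pairs in place of the attainable ones. This is a convex program, since $q$ is linear and $c$ is convex in the law of $(J,Z)$. It depends on the competitors only through $F$. Its dual is (D$'$) with the surplus function

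$$S^\sharp(\mu)=\sup_Z\Phi(Z),\qquad\Phi(Z)=\mathbb E[(\mu-Z)F(Z)]+\int_0^\infty F\,\varphi(K)\,dv.\tag{2}$$

The following heuristic explains (1) and is not used in the proofs. Suppose that all competitors are tiny, and that the DSP copies the bid of a competitor with value $Z$. A competitor with value $v$ then wins with probability $F(v)K(v)$. By the envelope formula it bids $v-\int_0^vFK\big/\big(F(v)K(v)\big)$. Multiplying by $F(v)$ and averaging over $v=Z$ gives $c$.

A general market has no common bid function to copy. The next policy does without one.

**Definition 3.1 (Delegated Bidding).** Fix a law for $(J,Z)$ and an integer $m$. On seeing $J$, the DSP draws $Z$. It then draws values for $m$ *agents* from the product law with marginals $K^{1/m}$, conditioned on their maximum being $Z$. Each agent learns only its own value and bids to maximize its own value minus payment, treating the other agents as rivals. The DSP submits the highest of their bids.

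Unconditionally, the agents' values are independent. Agents and competitors therefore form an ordinary first price auction, which has an equilibrium by Remark 2.1.

**Theorem 3.1 (Market Impact).**

*(a) For every $F$, $\mu$ and $\epsilon>0$ there is a delegated policy with surplus at least $S^\sharp(\mu)-\epsilon$ in every market with curve $F$ and in every equilibrium among the agents and competitors.*

*(b) For every bidding policy of the DSP and every equilibrium response, the surplus is at most $S^\sharp(\mu)+2\sqrt\delta\;\mathbb E\mu$.*

*(c) If $(\mu_j^\sharp)$ are pseudo-bids of the entropic program, then*
$$P^\sharp(C)-2\sqrt\delta\sum_j\lambda_j\mu_j^\sharp\ \le\ P^{imp}(C)\ \le\ P^\sharp(C).$$
*The supremum of $P^{imp}(C)$ over all markets with the given curves $F$ equals $P^\sharp(C)$.*

Since (a) holds in every equilibrium, the upper bound in (c) does not depend on which equilibria the delegated auctions reach. The guarantee in (a) is on surplus. Meeting the volumes in a particular market may require adjusting $\mu$ and dividing time between policies.

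### 3.3 Computing Optimal Bids

For log-concave curves and public segments, (2) has a closed form.

**Proposition 3.2 (Log-concave Supply).** *Consider a pool with one segment. Suppose that $\ln F$ is concave where $F>0$, with right derivative $h$, and let $v_0=\inf\{v:F(v)>0\}$. For $\mu>v_0$, the supremum in (2) is attained by the law on $[v_0,\mu]$ with $K(v)=e^{-(\mu-v)h(v)}$ for $v_0<v\le\mu$, and*

$$S^\sharp(\mu)=\int_{v_0}^\mu F(v)\,e^{-(\mu-v)h(v)}\,dv.$$

**Example 3.1 (Randomized Bidding).** Let $F(v)=e^{v-1}$ on $[0,1]$. Then $S^\sharp(\mu)=e^{-1}\sinh\mu$ for $\mu\le1$. As $y\downarrow0$, the costs per auction of the win rate $(1+y)/e$ are asymptotic to the following.

| Second price | Entropic program | First price, deterministic bid |
|---|---|---|
| $y^2/(2e)$ | $(2y)^{3/2}/(3e)$ | $y/e$ |

Randomization can therefore reduce the cost by an unbounded factor. For a price taker it saves nothing, by Proposition 2.1. The example also shows that $P^{imp}(C)/P^{2nd}(C)$ is unbounded, so a universal comparison has to change the volumes.

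### 3.4 Supply Inflation

For $\theta\in(0,1]$ define

$$\kappa(\theta)=\frac1\theta\max_{0\le y\le\theta}\varphi(1-y)=\begin{cases}\dfrac{1-\theta}{\theta}\ln\dfrac1{1-\theta},&\theta\le1-1/e,\\[2mm]\dfrac1{e\theta},&\theta\ge1-1/e.\end{cases}$$

Thus $\kappa(\theta)=1-\theta/2+O(\theta^2)$ and $\kappa(1)=1/e$.

**Theorem 3.3 (The Price of Market Impact).** *Suppose that targeted segments make up at most a fraction $\theta$ of each pool, and let $\kappa=\kappa(\theta)$. Then*

$$\max\{P^{imp}(C),\,P^{2nd}(C)\}\ \le\ P^\sharp(C)\ \le\ \kappa\,P^{2nd}(C/\kappa).$$

*For every $\theta$, the resulting bound on $P^{imp}$ fails in some market if $\kappa$ is replaced by a larger number.*

In words, the DSP's optimal average price is at most the average price of the inflated contracts $C/\kappa$ in the second price auction. The bound is informative when those contracts are feasible. For small $\theta$ it recovers Theorem 2.2(a) up to an inflation of about $\theta/2$, without assuming that the competitors ignore the DSP.

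## 4 Conclusions

With independent private values, the first price cost of a set of contracts depends on how well the competitors can predict the DSP. A DSP that they ignore pays no more than in the second price auction. A DSP whose bid they know pays that bid against the second price supply curve. A DSP that randomizes optimally pays at most the value of the entropic program, and nearly that value when no competitor has a large share. This value is again determined by a finite vector of pseudo-bids.

We have not treated correlated values, competitors with budgets, or random shortfalls in delivery. We also leave open whether $\sqrt\delta$ is the right order in Theorem 3.1(b).

## A Proofs

### A.1 Proofs of Main Results

Fix an equilibrium. Call $(v,b)$ a *play* of competitor $k$ if $v\le\bar v$ and its win probability $p$ satisfies both (E) and $W_{-k}(b-)\le p\le W_{-k}(b)$, where $W_{-k}(0-)=0$. Almost every realized pair is a play. Put $u_k(v)=\sup_{x\ge0}(v-x)W_{-k}(x)$, and call a play *profitable* if $u_k(v)>0$.

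**Lemma A.1 (Best Responses).**

*(i) A play with $p>0$ has $b\le v$.*

*(ii) A profitable play has $b<v$, $p=W_{-k}(b)>0$ and $(v-b)p=u_k(v)$. In particular it wins all ties at the highest bid. No two competitors both make profitable plays at the same bid with positive probability.*

*(iii) If $(v,b)$ is profitable and $(v',b')$ is a play of the same competitor with $b'>b$, then $v'\ge v$.*

*Proof.* For (i), take $x=v$ in (E).

For (ii), (E) gives $(v-b)p\ge u_k(v)>0$, and $x=b$ then gives $p\ge W_{-k}(b)$. If two competitors made profitable plays at $b$ with positive probability, then with positive probability they would tie at the top and both would have to win.

For (iii), we have $p'\ge W_{-k}(b)=p>0$. So $v'\ge b'>b$ and the second play is profitable. From $(v'-b')p'\ge(v'-b)p$ we get $p'>p$. Adding $(v-b)p\ge(v-b')p'$ gives $(v'-v)(p'-p)\ge0$. ∎

Now consider a hypothetical outside bidder with value $z\ge0$, and put

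$$U(z)=\sup_{x\ge0}(z-x)W(x).$$

By upper semicontinuity there is a largest maximizer $\hat b(z)$ in $[0,z]$. The function $U$ is convex and Lipschitz, vanishes at $0$, and has subgradient $W(\hat b(z))$ at $z$. Hence

$$U(z)=\int_0^zW(\hat b(y))\,dy.\tag{3}$$

Raising $z$ favors higher bids, so $\hat b$ is nondecreasing. Limits of maximizers are maximizers, so $\hat b$ is right continuous. Since $W\le W_{-k}$, we also have $U\le u_k$.

**Lemma A.2 (The Outside Bidder).** *Let $G\equiv1$. Almost surely, $V\le z$ implies that every bid is at most $\hat b(z)$. Hence $W(\hat b(z))\ge F(z)$. If $F(z)>0$, then $L_k(\hat b(z))\ge\mathbb P(v_k\le z)$ for each $k$.*

*Proof.* Let $V\le z$, and let competitor $k$ win with the play $(v,b)$. Almost surely $p>0$, so $b\le v\le z$. For $x\le b$, (E) gives

$$(v-b)W_{-k}(b)\ge(v-x)W_{-k}(x).$$

Multiply by $L_k(b)\ge L_k(x)$ and add $(z-v)W(b)\ge(z-v)W(x)$. This gives $(z-b)W(b)\ge(z-x)W(x)$, so the largest maximizer $\hat b(z)$ cannot lie below $b$. The last claim follows by independence. ∎

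**Lemma A.3 (Small Competitors).** *Let $G$ be arbitrary. If $U(\nu)>0$ and $\mathbb P(V\ge\nu)>0$, there are numbers $b_*,\ell\ge0$ such that*

$$L(x)\le F(\nu-)\ \text{ for }x<b_*,\qquad\ell\le\min\{L(b_*),F(\nu-)\}+\delta,\tag{4}$$

$$(\nu-x)W(x)\le(\nu-b_*)\,G(b_*)\,\ell\ \text{ for }b_*\le x\le\nu.\tag{5}$$

*Moreover, for every $\eta\in(0,1)$ and every $z$ with $G(\hat b(z))>0$,*

$$L(\hat b(z))\le F\Big(\frac z{1-\eta}\Big)+\frac\delta\eta.\tag{6}$$

*Proof.* Every play with value at least $\nu$ is profitable. Let $b_*$ be the minimum, over competitors, of the essential infimum of the bids made at such values. A bid below $b_*$ almost surely comes from a value below $\nu$, which gives the first part of (4).

By Lemma A.1(ii), at most one competitor has $\mathbb P(v_k\ge\nu,\ b_k=b_*)>0$. Let $k$ be this competitor if there is one, and otherwise any competitor attaining the minimum. Put $\ell=L_{-k}(b_*)$. By the choice of $k$,

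$$\ell\le\mathbb P(V_{-k}<\nu)=F(\nu-)+\mathbb P(V_{-k}<\nu\le v_k)\le F(\nu-)+\delta.$$

Choose plays $(v^t,b^t)$ of $k$ with $v^t\ge\nu$ and $b^t\downarrow b_*$. By Lemma A.1(iii), every play of $k$ with bid above $b_*$ has value at least $\nu$. Thus

$$\ell-L(b_*)=\ell\,(1-L_k(b_*))\le\mathbb P(V_{-k}<\nu\le v_k)\le\delta,$$

which completes (4).

Inequality (5) is clear at $x=b_*$. For $x>b_*$ and large $t$ we have $(v^t-x)W_{-k}(x)\le(v^t-b^t)W_{-k}(b^t)$ and $W_{-k}(x)\ge W_{-k}(b^t)$. The first inequality therefore survives lowering $v^t$ to $\nu$. Let $t\to\infty$, and use right continuity and $W\le W_{-k}$, to obtain (5).

For (6), put $x=\hat b(z)$ and take any $\nu>z$. We claim that

$$L(x)\le F(\nu)+\frac{\delta\nu}{\nu-z}.$$

We may assume $L(x)>F(\nu)$. Then $U(\nu)>0$ and $\mathbb P(V\ge\nu)>0$, and (4) gives $x\ge b_*$. Since $x$ is optimal for $z$,

$$(z-x)W(x)\ge(z-b_*)W(b_*)\ge(z-b_*)G(b_*)(\ell-\delta).$$

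Subtracting this from (5) gives $(\nu-z)W(x)\le G(b_*)[(\nu-z)\ell+z\delta]$. Divide by $(\nu-z)G(x)$, and use $G(b_*)\le G(x)$ and (4). This proves the claim. Now take $\nu=z/(1-\eta)$ if $z>0$, and let $\nu\downarrow0$ if $z=0$. ∎

**Proof of Theorem 2.2.** (a) By (3) and Lemma A.2, $S^{1st}=U\ge S^{2nd}$. Both costs are convex, continuous and nondecreasing, by Proposition 2.1 in the first price case. Each therefore equals $\sup_{\mu\ge0}[\mu q-S(\mu)]$. Hence $\Lambda^{1st}\le\Lambda^{2nd}$, which says that $W^{-1}(q)\le\Lambda^{2nd}(q)/q$.

(b) We first show that

$$U(\mu)\le\mu q-\Lambda^{1st}(q)+\delta\mu\qquad\text{whenever }F(\mu-)\le q\le F(\mu).\tag{7}$$

The concave function $f(w)=\mu w-\Lambda^{1st}(w)$ attains its maximum $U(\mu)$ at $w^*=W(\hat b(\mu))$, and $w^*\ge q$ by Lemma A.2. So $f$ is nonnegative and nondecreasing on $[0,q]$. This proves (7) if $U(\mu)=0$ or $w^*=q$.

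Otherwise $w^*>F(\mu-)$. Then Lemma A.3 applies with $\nu=\mu$, and $\hat b(\mu)\ge b_*$. Put $w=\min\{q,W(b_*)\}$, so that $\ell\le w+\delta$ and $\Lambda^{1st}(w)\le b_*w$. By (5),

$$U(\mu)\le(\mu-b_*)(w+\delta)\le f(w)+\delta\mu\le f(q)+\delta\mu.$$

At the second price optimum, complementary slackness gives $\rho\cdot C=\sum_j\lambda_j\mu_jq_j$ and $F_j(\mu_j-)\le q_j\le F_j(\mu_j)$. Weak duality and (7) then give

$$P^{1st}(C)\ge\sum_j\lambda_j[\mu_jq_j-U_j(\mu_j)]\ge\sum_j\lambda_j[\Lambda^{1st}_j(q_j)-\delta\mu_j].$$

(c) By (3) and (6),

$$U(\mu)\le(1-\eta)S^{2nd}\Big(\frac\mu{1-\eta}\Big)+\frac{\delta\mu}\eta\le S^{2nd}(\mu)+\Big(\eta+\frac\delta\eta\Big)\mu.$$

The infimum of $\eta+\delta/\eta$ over $(0,1)$ is $2\sqrt\delta$. Insert the second price multipliers into the first price dual (D). ∎

From here on, $\mu=\mu_J$ is random, with maximum $\bar\mu$.

**Lemma A.4 (Truncation).** *We have $\Phi(Z\wedge\mu)\ge\Phi(Z)$ and $0\le S^\sharp(\mu)\le\mathbb E\,S^{2nd}(\mu)$.*

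*Proof.* Truncation raises $K(v)$ by $y(v)=\mathbb P(\mu\le v<Z)$. Since $\varphi'\ge-1$ on $(0,1]$, the integral in (2) falls by at most $\int Fy$. The first term rises by $\mathbb E[(Z-\mu)^+F(Z)]\ge\int Fy$.

Clearly $\Phi(0)\ge0$. For $Z\le\mu$, the bounds $(\mu-Z)F(Z)\le\int_Z^\mu F$ and $\varphi(K)\le1-K$ give $\Phi(Z)\le\mathbb E\int_0^\mu F$. ∎

**Proof of Theorem 3.1(a).** *Choice of the policy.* By Lemma A.4, choose $Z\le\mu$ with $\Phi(Z)>S^\sharp(\mu)-\epsilon/2$. Let $Y$ be independent and uniform on $(0,1)$, and let $\xi\in(0,1)$. Replace $Z$ by $Z+\xi Y(\mu-Z)$ where $Z<\mu$, and by $(1-\xi Y)\mu$ where $Z=\mu$. Then reset it to $0$ with probability $\xi$.

The new variable lies in $[0,\mu]$, has $K(0)\ge\xi$, and has no other atom. By right continuity of $F$ and dominated convergence, for small $\xi$ it satisfies

$$\mathbb E[(\mu-Z)F(Z);\,Z>0]+\int F\varphi(K)>S^\sharp(\mu)-\epsilon/2.\tag{8}$$

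Delegate with this $Z$, and take any equilibrium of the enlarged auction. Its highest value has distribution $FK$, and its highest bid has distribution $W=GL$. All its bidders are strategic, so Lemmas A.1 and A.2 apply to it.

When an agent with value $v\le Z$ wins at the bid $b$, the DSP gains

$$\mu-b\ge(v-b)+(\mu-Z).$$

We bound the expectations of these two terms separately.

*The agents' own surplus.* An agent with value $v$ expects at least $U(v)$, and $U(v)\ge\int_0^vFK$ by (3) and Lemma A.2. The $m$ agents together therefore expect at least

$$\int_0^\infty FK\cdot m\,(1-K^{1/m})\,dv.$$

This increases to $\int F\varphi(K)$ as $m\to\infty$.

*The probability of winning.* Suppose $Z=v>0$, and let $b$ be the bid of an agent holding that value. Take $z<v$ with $F(z)>0$. Then $U(v)>0$, so the play is profitable. By Lemma A.1(iii), this agent's bid distribution function is at least $1-r$ at $b$, where $r=1-K(0)^{1/m}$. Hence $(v-b)W(b)\ge(1-r)U(v)$, and

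$$U(z)\ge(z-b)W(b)\ge U(v)-r\bar\mu-(v-z)W(b).$$

Convexity gives $U(v)\ge U(z)+(v-z)W(\hat b(z))$. Together these yield

$$W(\hat b(z))-W(b)\le\frac{r\bar\mu}{v-z}.$$

The last claim of Lemma A.2 gives $L(\hat b(z))\ge F(z)$ and $G(\hat b(z))\ge K(z)\ge\xi$. If $b<\hat b(z)$, the left side above is at least $\xi\,[L(\hat b(z))-L(b)]$. If $b\ge\hat b(z)$, then $L(b)\ge F(z)$ directly. In both cases

$$L(b)\ge F(z)-\frac{r\bar\mu}{\xi(v-z)}.$$

This also holds trivially when $F(z)=0$.

The play wins all ties, so the DSP wins whenever no competitor bids above $b$. The second term therefore contributes at least

$$\mathbb E\Big[(\mu-Z)\sup_{0\le z<Z}\Big(F(z)-\frac{r\bar\mu}{\xi(Z-z)}\Big)^+;\ Z>0\Big].$$

As $m\to\infty$ we have $r\downarrow0$, and the supremum increases to $F(Z-)$. This equals $F(Z)$ almost surely on $\{Z>0\}$, because $Z$ has no atom there.

Neither lower bound depends on the equilibrium, or on the market beyond $F$. By monotone convergence and (8), a large enough $m$ proves (a). ∎

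**Proof of Theorem 3.1(b).** Let $X$ be the DSP's bid, with abstention recorded as $0$, so that $X$ has distribution function $G$. The surplus is at most $\mathbb E[(\mu-X)^+L(X)]$. Define

$$Z_0=\inf\{z\ge0:\hat b(z)\ge X\}\in[0,\infty],\qquad Z=Z_0\wedge\mu,\qquad\tilde F(z)=L(\hat b(z)).$$

Let $K_0\le K$ be the distribution functions of $Z_0$ and $Z$. Right continuity of $\hat b$ gives $K_0(z)=G(\hat b(z))$. By (3), $U(z)=\int_0^zK_0\tilde F$.

If $Z<\mu$, then $X\le\hat b(Z)$ and so $L(X)\le\tilde F(Z)$. In all cases $(Z-X)^+W(X)\le U(Z)$, and $G(X)>0$ almost surely. Therefore

$$(\mu-X)^+L(X)\le(\mu-Z)\tilde F(Z)+\frac{U(Z)}{G(X)}.$$

The expectation of the last term is $\int\tilde F(z)\,w(z)\,dz$, where

$$w(z)=K_0(z)\,\mathbb E\big[\mathbf 1\{Z>z\}/G(X)\big],$$

and $w(z)=0$ when $K_0(z)=0$.

Represent $X$ as $G^{-1}(T)$ with $T$ uniform on $(0,1)$, so that $G(X)\ge T$. The event $\{Z>z\}$ has probability $1-K(z)$ and is contained in $\{T>K_0(z)\}$. Among such events, the integral of $1/T$ is largest when $T$ is as small as possible. Hence

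$$w\le K_0\ln\Big(1+\frac{1-K}{K_0}\Big)\le K\ln\Big(1+\frac{1-K}K\Big)=\varphi(K),$$

because $y\ln(1+a/y)$ is nondecreasing in $y$ for $a\ge0$.

On $\{Z<\mu\}$ we have $Z=Z_0$, so $K_0(Z)>0$ almost surely. Thus both terms involve $\tilde F$ only where $K_0>0$, and there (6) applies. With $Z'=Z/(1-\eta)$, the surplus is at most

$$\mathbb E[(\mu-Z)F(Z')]+\int F\Big(\frac z{1-\eta}\Big)\varphi(K(z))\,dz+\frac\delta\eta\Big(\mathbb E[\mu-Z]+\int\varphi(K)\Big).$$

By a change of variables, the first two terms equal $(1-\eta)\Phi(Z')+\eta\,\mathbb E[\mu F(Z')]$. This is at most $S^\sharp(\mu)+\eta\,\mathbb E\mu$. The last parenthesis is at most $\mathbb E\mu$, since $\int\varphi(K)\le\int(1-K)=\mathbb EZ$. Take the infimum over $\eta$. ∎

**Proof of Theorem 3.1(c).** Delegated equilibria exist, and the competitors' part of one is an equilibrium response to the DSP's bid. So (a) and (b) give

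$$S^\sharp\le S^{imp}\le S^\sharp+2\sqrt\delta\;\mathbb E\mu.$$

Both bounds follow by substitution in (D$'$), using the entropic multipliers for the lower one. Finally, $n$ competitors with common value distribution $F^{1/n}$ have curve $F$ and $\delta\le1/n$. Let $n\to\infty$. ∎

**Proof of Theorem 3.3.** The left inequality follows from Theorem 3.1(c), Lemma A.4 and duality.

For the right one, let $y$ attain the maximum defining $\kappa$. Let $Z=\mu$ with probability $y/\theta$, and $Z=0$ otherwise. Then $K(v)=1-ya(v)$, where $a(v)=\mathbb P(\mu>v)/\theta\in[0,1]$. Since $\varphi$ is concave and $\varphi(1)=0$,

$$\varphi(K(v))\ge a(v)\varphi(1-y)=\kappa\,\mathbb P(\mu>v).$$

Hence $S^\sharp(\mu)\ge\kappa\,\mathbb ES^{2nd}(\mu)$. By (D$'$) and weak duality for the second price problem,

$$P^\sharp(C)\le\kappa\sup_{\rho\ge0}\Big[\rho\cdot\frac C\kappa-\sum_j\lambda_jS^{2nd}_j(\mu_j)\Big]\le\kappa P^{2nd}(C/\kappa).$$

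For sharpness, note that $\kappa<1$, and that $\kappa'P^{2nd}(C/\kappa')$ is nonincreasing in $\kappa'$ by convexity. It therefore suffices to treat $\kappa'\in(\kappa,1)$.

Take one pool of volume $1$, with one targeted segment of volume $\theta$ and one contract $C=\kappa'\theta$. Let $F(v)=\min\{1,\epsilon/(1-v)\}$ on $[0,1)$, generated by $n$ identical competitors. Put $s=\int_0^1F=\epsilon(1+\ln(1/\epsilon))$. Then

$$\kappa'P^{2nd}(C/\kappa')=\kappa'\theta\,\mathbb EV=\kappa'\theta(1-s).$$

Use the multiplier $\rho=1$. For $Z\le\mu$ we have $1-K\le\theta$ and $(1-Z)F(Z)\le\epsilon$. So $S^\sharp\le\theta\epsilon+\kappa\theta s$ by Lemma A.4. Weak duality and Theorem 3.1(b) give

$$P^{imp}(C)-\kappa'P^{2nd}(C/\kappa')\ge\theta\big[(\kappa'-\kappa)s-\epsilon-2/\sqrt n\,\big].$$

This is positive when $\epsilon$ is small and $n$ is then large. ∎

### A.2 Additional Proofs

**Proof of Proposition 2.1.** Let $b_0=\inf\{x:W(x)>0\}$, and fix $b>x_0>b_0$. A play $(v,b')$ with $b'>b_0$ has $p>0$. Hence $v\ge b'$ and the play is profitable. For $b'$ near $b$, (E) gives $v-b'\ge(v-x_0)W(x_0)\ge\gamma$ for a constant $\gamma>0$.

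*Continuity.* Suppose that $W$ jumps at $b$. By Lemma A.1(ii), exactly one competitor $k$ has an atom there. For $l\ne k$, the function $W_{-l}$ then has a jump $\Delta_l>0$ at $b$. A play of $l$ at $b'$ slightly below $b$ must do as well as bidding $b$, which forces $\gamma\Delta_l\le b-b'$. So $W_{-k}$ is constant on some interval $(b-\epsilon,b]$, and $k$ gains by lowering its bid. This is a contradiction. Thus $W$ and every $L_k$ are continuous on $(b_0,\infty)$.

*Supporting lines.* Let $A$ be the set of competitors whose bid support contains $b$. If $A$ is empty, $W$ is constant near $b$. Otherwise, for each $k\in A$ take plays with $b^t\to b$ and $1/(v^t-b^t)\to a_k\in[1/\bar v,1/\gamma]$. Their optimality gives, in the limit,

$$(1-a_ky)\,W_{-k}(b+y)\le W_{-k}(b).$$

Put $D(y)=\ln\frac{W(b+y)}{W(b)}$ and $D_k(y)=\ln\frac{L_k(b+y)}{L_k(b)}$. For small $|y|$ we have $D=\sum_{k\in A}D_k$ and $D-D_k\le-\ln(1-a_ky)$. Summing over $A$ gives

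$$(|A|-1)D(y)\le-\sum_{k\in A}\ln(1-a_ky).$$

Taking $y<0$ shows that $|A|\ge2$. Let $\sigma=\sum_{k\in A}a_k/(|A|-1)$ and $H=\max\{\sigma,\max_{k\in A}a_k\}$. Concavity of $a\mapsto\ln(1-ay)$ on $[0,H]$ gives

$$D(y)\le-\frac\sigma H\ln(1-Hy).$$

Thus $D(y)\le-\ln(1-Hy)$ if $y\ge0$ or $H=\sigma$. In the remaining case $y<0$ and $H=a_k$ for some $k$, and the same bound follows from $D\le D-D_k$.

We have shown that $1/W(b+y)\ge(1-Hy)/W(b)$ for small $|y|$. A continuous function on an interval with a local supporting line at every point is convex. So $1/W$ is convex on $(b_0,\infty)$. By right continuity this extends to $b_0$ when $W(b_0)>0$.

*The cost.* The set $\{(x,y):W(x)>0,\ y\ge1/W(x)\}$ is convex, so $y\mapsto W^{-1}(1/y)$ is convex on $[1,\infty)$. Its perspective $qW^{-1}(q)$ is therefore convex on $(0,1]$, as in [7]. Continuity at the endpoints holds because $W^{-1}$ is left continuous and, by Lemma A.1(i), at most $\bar v$. ∎

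**Proof of Proposition 2.3.** *Part (b).* Let $\delta\in(0,1)$, and take one contract $C=1$ and two segments. The first has volume $1$ and a single competitor, whose value is $1$ with probability $\delta$ and $0$ otherwise. This competitor bids $0$ in first price. The second has volume $2\delta$ and two competitors, who both have value $1/2$ and bid it.

The second price plan buys $\delta$ items in the second segment, with pseudo-bid $1/2$. In first price it costs $\delta/2$, whereas $P^{1st}=0$. The bound in (b) is $\delta(1+2\delta)/2$, and the ratio tends to $1$ as $\delta\to0$.

*Part (c).* For $d\ge2$, take $d$ classes of $d$ competitors each. A member of class $t\in\{1,\dots,d\}$ has value $0$ with probability $e^{-1/d^2}$, and value $t/d$ otherwise. Thus $\delta\le1/d^2$. Define $x_0=0$ and

$$t/d-x_t=(t/d-x_{t-1})\,e^{-(d-1)/d^2}.$$

A competitor with value $0$ bids $0$. With positive value, a member of class $t$ randomizes on $[x_{t-1},x_t]$ so that its overall bid distribution there is

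$$e^{-1/d^2}\Big(\frac{t/d-x_{t-1}}{t/d-x}\Big)^{1/(d-1)}.$$

Its payoff is continuous in the bid and constant on its own interval. On the interval of another class $t'$, for $x<t/d$, the logarithmic derivative of its payoff is

$$\frac d{(d-1)(t'/d-x)}-\frac1{t/d-x}.$$

This is positive for $t'<t$. It is nonpositive for $t'>t$, because $t'/d-x\le1\le t'-t$. Bids above $x_d$ gain nothing, so these strategies form an equilibrium.

If $x=W^{-1}(q)$ is interior to the interval of class $t$, then $F^{-1}(q)=t/d$ and

$$(\Lambda^{1st})'(q)=x+\frac{W(x)}{W'(x)}=\frac td-\frac{t/d-x}d.$$

Using Theorem 2.2(a), for almost every $q>1/e$ we obtain

$$d\,(\Lambda^{2nd}-\Lambda^{1st})'(q)=F^{-1}(q)-W^{-1}(q)\ge F^{-1}(q)-\frac{\Lambda^{2nd}(q)}q.$$

Both costs vanish on $[0,1/e]$. As $d\to\infty$, we have $F^{-1}(q)\to1+\ln q$ uniformly on $[1/e,1]$, so the right side tends uniformly to $1-1/(eq)$. For a single segment of volume $1$ and any $C\in(1/e,1)$,

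$$\liminf_{d\to\infty}\ d\,\big[P^{2nd}(C)-P^{1st}(C)\big]\ge\int_{1/e}^C\Big(1-\frac1{eq}\Big)dq>0.$$

Since $1/d\ge\sqrt\delta$ and the pseudo-bid is at most $1$, the claim follows. ∎

**Proof of Proposition 3.2.** By Lemma A.4 we may take $Z\le\mu$. Replacing $Z$ by $\max\{Z,v_0\}$ does not lower $\Phi$, since $F=0$ below $v_0$. On $[v_0,\mu]$ the function $F$ is absolutely continuous, with $F'=hF$ almost everywhere. Hence

$$(\mu-Z)F(Z)=\int_Z^\mu F(v)\,[1-(\mu-v)h(v)]\,dv,$$

and therefore

$$\Phi(Z)=\int_{v_0}^\mu F(v)\,K(v)\,\big[1-(\mu-v)h(v)-\ln K(v)\big]\,dv.$$

For $y\ge0$, the maximum of $K(1-y-\ln K)$ over $K\in[0,1]$ is $e^{-y}$, attained at $K=e^{-y}$. The function $h$ is nonnegative, nonincreasing and right continuous. So the pointwise maximizer $e^{-(\mu-v)h(v)}$ is nondecreasing, right continuous and equal to $1$ at $\mu$. It is therefore the distribution function of a law on $[v_0,\mu]$, and it attains the stated value. ∎
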